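# The Worst-Case Error of the Higher Order Interpolatory Decomposition at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tucker approximations whose factor matrices consist of fibers of the given tensor. We give a deterministic selection rule that retains at least the squared norm of the best low multilinear rank approximation, multiplied by one explicit factor for each mode. The bound does not depend on the tensor dimensions and is nontrivial at every noise level. Even without oversampling, it gives an error estimate independent of the rank. For tensors of order at least three, we prove that the whole error curve is asymptotically optimal among all choices of fibers and cores. For cubical tensors of these orders, the algorithm has the same order of cost as one dense SVD per mode. We also give a randomized version that uses no singular vectors, and the corresponding sharp bound for hybrid decompositions.

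## 1 Introduction

Low-rank decompositions are easier to interpret when their factors are taken from the data. The CUR factorization $X\approx CUR$ does this for matrices. Its Tucker analogue [12], called the higher order interpolatory decomposition (HOID) in [19], approximates $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_d}$ by

$$
\widehat{\mathcal X}=\mathcal G\times_1C_1\times_2\cdots\times_dC_d, \tag{1.1}
$$

where $C_n$ consists of at most $r_n$ columns of the unfolding $X_{(n)}$. The factors thus inherit sparsity, nonnegativity and integrality.

Cao, Wei and Xie [5] select these columns by applying the L-DEIM procedure to $k_n\le r_n$ singular vectors of $X_{(n)}$. Put $N_n=\prod_{m\ne n}I_m$ and assume $I_n\le N_n$. Their main estimate [5, Theorem 3.1] is

$$
\|\mathcal X-\widehat{\mathcal X}\|_F^2\le\sum_{n=1}^d I_nN_n\frac{k_n4^{k_n}}{3}\,\sigma_{k_n+1}^2(X_{(n)}). \tag{1.2}
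$$

Their randomized bounds carry further factors.

Other selection rules have better guarantees. For $\mathbf k=(k_1,\dots,k_d)$, define the *noise level*

$$
\varepsilon=\varepsilon_{\mathbf k}(\mathcal X)=\min\Big\{\|\mathcal X-\mathcal T\|_F^2\big/\|\mathcal X\|_F^2:\ \operatorname{rank}T_{(n)}\le k_n\text{ for all }n\Big\}.
$$

Cortinovis and Kressner [6] apply derandomized volume sampling [10, 11] in each mode, with $r_n=k_n$. Combined with the oversampling bound of Guruswami and Sinop [15], their argument gives

$$
\frac{\|\mathcal X-\widehat{\mathcal X}\|_F^2}{\|\mathcal X\|_F^2}\le\Big(d+\sum_{n=1}^d\frac{k_n}{r_n-k_n+1}\Big)\varepsilon. \tag{1.3}
$$

This is the best bound in terms of $\varepsilon$ and the ranks that we have found in the literature. The methods of [7, 17] attain it more cheaply when $r_n=k_n$. The HOID analysis in [22] and the projected CUR bound in the survey [13] also add the errors of the separate modes. Spectrum-dependent bounds for one matrix appear in [8]. Near-optimality relative to CP approximation, with considerably more fibers, is proved in [20].

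Bound (1.3) is informative only for small $\varepsilon$. For $d=3$ and $r_n=k_n=50$, its right side exceeds $1$ already at $\varepsilon=0.01$. Our main result, Theorem 3.1, is

$$
\boxed{\ \frac{\|\mathcal X-\widehat{\mathcal X}\|_F^2}{\|\mathcal X\|_F^2}\le1-(1-\varepsilon)\prod_{n=1}^d a_{k_n,r_n}(\varepsilon)\ } \tag{1.4}
$$

where $a_{k,r}(\varepsilon)\in(0,1]$ is the explicit rational function (2.5). One deterministic selection satisfies (1.4) for all $\mathbf k$ simultaneously, including $k_n>r_n$. The bound has three further properties.

1. When $r_n\ge k_n$, it is at most $\varepsilon+d\sqrt{\varepsilon(1-\varepsilon)}$, whatever the ranks. It also implies (1.3) with the summand $d$ replaced by $1$. The same selection satisfies (1.2).
2. For $d\ge3$, it is asymptotically the exact worst case at every $\varepsilon\in(0,1)$, as the ranks and sample sizes grow proportionally. For $\mathbf k=(1,\dots,1)$ it is exact.
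3. When all $r_n=k_n=k$ and $\varepsilon\le1/4$, the worst case is within absolute constants of $\min\{1,dk\varepsilon,d\sqrt\varepsilon\}$. Its slope at $\varepsilon=0$ is exactly $1+dk$.

These results concern a new selection rule. L-DEIM itself has no dimension-free error ratio, even for $k=r=1$; see [7, Example 2.8]. Our main new tool is a product inequality, Lemma 3.2, which replaces the usual sum over modes.

Section 2 collects notation and facts on volume sampling. Section 3 gives the algorithm and proves (1.4). Sections 4 and 5 treat the randomized and hybrid versions. Section 6 contains the matching lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Background on tensors

Throughout, $d\ge2$, $\mathcal X\ne0$, and all $k_n,r_n$ are positive integers. The mode product is defined by $(\mathcal X\times_nF)_{(n)}=FX_{(n)}$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\dagger$ for the pseudoinverse, and $\succeq$ for the semidefinite order. Define the multilinear form

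$$
\Phi(F_1,\dots,F_d)=\langle\mathcal X,\mathcal X\times_1F_1\cdots\times_dF_d\rangle .
$$

The optimal core in (1.1) is $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$. With $\Pi_n=C_nC_n^\dagger$, it gives

$$
\|\mathcal X-\widehat{\mathcal X}\|_F^2=\|\mathcal X\|_F^2-\Phi(\Pi_1,\dots,\Pi_d)\le\sum_{n=1}^d\|(I-\Pi_n)X_{(n)}\|_F^2, \tag{2.1}
$$

where the inequality is [19, Lemma 2.1].

The tensors of multilinear rank at most $\mathbf k$ form a closed set, so a best approximation $\mathcal T$ exists. It is nonzero, since keeping a single nonzero entry of $\mathcal X$ improves on zero. We recall its optimality conditions.

**Lemma 2.1.** *Let $U_n$ be an orthonormal basis of the column space of $T_{(n)}$, and let $V_n$ be the orthogonal projector onto its row space. Put $\mathcal H=\mathcal X\times_1U_1^{\mathrm T}\cdots\times_dU_d^{\mathrm T}$. Then*

$$
\mathcal T=\mathcal H\times_1U_1\cdots\times_dU_d,\qquad T_{(n)}=X_{(n)}V_n,\qquad \|\mathcal T\|_F^2=(1-\varepsilon_{\mathbf k}(\mathcal X))\|\mathcal X\|_F^2 .
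$$

*Proof.* Consider the linear spaces $\{\mathcal H'\times_1U_1\cdots\times_dU_d\}$ and $\{\mathcal T\times_nF\}$, where $\mathcal H'$ and the square matrix $F$ vary. Each contains $\mathcal T$ and consists of tensors of multilinear rank at most $\mathbf k$. Hence $\mathcal T$ is the orthogonal projection of $\mathcal X$ onto each of them. This gives all three identities. ∎

### 2.2 Subset selection procedure

Let $A\in\mathbb R^{m\times N}$ have columns $A_j$, and let $\Pi_S=A_SA_S^\dagger$. If $\operatorname{rank}A>r$, *volume sampling* [11] draws a set $S$ of size $r$ with probability proportional to $\det(A_S^{\mathrm T}A_S)$. If $\operatorname{rank}A\le r$, we instead let $S$ index a fixed basis of the column space. In both cases put $M=\mathbb E\,\Pi_S$.

It is proved in [15] that, for $k\le r$,

$$
\mathbb E\|(I-\Pi_S)A\|_F^2\le\frac{r+1}{r-k+1}\sum_{j>k}\sigma_j^2(A). \tag{2.2}
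$$

Let $e_r$ be the $r$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix, with $e_{-1}=0$. A subscript $-i$ deletes coordinate $i$. The next formula is known; see [18], and [8] for samples of random size.

**Lemma 2.2.** *If $\operatorname{rank}A>r$ and $AA^{\mathrm T}=\sum_i\lambda_iu_iu_i^{\mathrm T}$ is an eigendecomposition, then*

$$
M=\sum_i\frac{\lambda_ie_{r-1}(\lambda_{-i})}{e_r(\lambda)}\,u_iu_i^{\mathrm T}. \tag{2.3}
$$

*If $\operatorname{rank}A\le r$, then $M=AA^\dagger$. In both cases $M$ and $A$ have the same range.*

*Proof.* For symmetric $B$, summing principal minors gives

$$
\sum_{|S|=r}\det\big(A_S^{\mathrm T}(I+\tau B)A_S\big)=e_r\big((I+\tau B)AA^{\mathrm T}\big). \tag{2.4}
$$

Differentiate at $\tau=0$. The left side gives $\sum_S\det(A_S^{\mathrm T}A_S)\operatorname{tr}(B\Pi_S)$. In the basis $(u_i)$, the right side gives $\sum_iB_{ii}\lambda_ie_{r-1}(\lambda_{-i})$. Dividing by the normalizing constant $e_r(\lambda)$ proves (2.3). The other statements are immediate. ∎

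We also use the theorem of Marcus and Lopes [16] that $e_r/e_{r-1}$ is concave on the positive orthant. By continuity, it is concave on $\{\lambda\ge0:e_{r-1}(\lambda)>0\}$.

### 2.3 The factor for one mode

For a positive integer $k$, define polynomials $c_j$ by

$$
(1+z)^{k-1}e^{xz}=\sum_{j\ge0}c_j(x)z^j,\qquad c_{-1}=0 .
$$

For $0<\varepsilon<1$, put

$$
a_{k,r}(\varepsilon)=\frac{c_{r-1}(x)}{c_{r-1}(x)+c_r(x)},\qquad x=k\eta,\qquad \eta=\frac{\varepsilon}{1-\varepsilon}. \tag{2.5}
$$

This extends continuously to $a_{k,r}(0)=\min\{1,r/k\}$. For example, $a_{1,r}=r/(r+\eta)$.

For $\alpha>0$, let $\psi_\alpha(\varepsilon)$ be the unique solution in $(0,1)$ of $\psi+\eta\psi/(1-\psi)=\alpha$. Explicitly,

$$
\psi_\alpha(\varepsilon)=\tfrac12\Big(1+\alpha+\eta-\sqrt{(1+\alpha+\eta)^2-4\alpha}\Big).
$$

Equations of this Marchenko–Pastur type also describe Gaussian sketching [9].

**Lemma 2.3.** *The function $a_{k,r}$ is nonincreasing, and $a_{k,r}\ge\psi_{r/k}$. If $r\ge k$, then*

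$$
1-a_{k,r}(\varepsilon)\le\min\Big\{\frac{k\eta}{r-k+1},\ \sqrt\eta\Big\}.
$$

*Proof.* Put $g=c_r/c_{r-1}$, so that $a=a_{k,r}=1/(1+g)$. We have

$$
c_j(x)=\lim_{L\to\infty}e_j\big(\underbrace{1,\dots,1}_{k-1},\underbrace{x/L,\dots,x/L}_{L}\big). \tag{2.6}
$$

Newton's inequalities therefore give $c_rc_{r-2}\le c_{r-1}^2$. Since $c_j'=c_{j-1}$, it follows that $g'\ge0$. This proves monotonicity.

The generating function $f(z)=(1+z)^{k-1}e^{xz}$ satisfies $(1+z)f'=(k-1+x+xz)f$. Comparing coefficients of $z^{r-1}$ gives

$$
rc_r+(r-k)c_{r-1}=x(c_{r-1}+c_{r-2}).
$$

Hence $r(1+g)-k\le x(1+1/g)$, which is equivalent to

$$
\frac rk\le a+\frac{\eta a}{1-a}.
$$

The right side is increasing in $a$, so $a\ge\psi_{r/k}$. For $r\ge k$, the same inequality gives $(1-a)^2\le\eta$.

Finally, for $r\ge k$ we have $c_r=\sum_{i=0}^{k-1}\binom{k-1}{i}x^{r-i}/(r-i)!$. A termwise comparison with $c_{r-1}$ gives $1-a\le g\le x/(r-k+1)$. ∎

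## 3 Volume sampling based HOID

Let $M_n$ be the expected projector of a volume sample of size $r_n$ from $X_{(n)}$. Our algorithm starts from $\Phi(M_1,\dots,M_d)$. It replaces each $M_n$ in turn by a projector onto actual fibers, without decreasing $\Phi$. It needs neither $\mathbf k$ nor a best approximation.

> **Algorithm 1. Volume sampling based HOID**
>
> **Require:** $\mathcal X$ and $(r_1,\dots,r_d)$.
>
> 1. Compute $M_1,\dots,M_d$ by Lemma 2.2.
> 2. Set $\mathcal Y^d=\mathcal X$ and $\mathcal Y^{n-1}=\mathcal Y^n\times_nM_n$ for $n=d,\dots,2$. Set $\mathcal Z=\mathcal X$.
> 3. For $n=1,\dots,d$:
>    - Form $B_n=Z_{(n)}(Y^n_{(n)})^{\mathrm T}$.
>    - Use Lemma 3.1 to select columns $C_n$ of $X_{(n)}$ with $\operatorname{tr}(B_nC_nC_n^\dagger)\ge\operatorname{tr}(B_nM_n)$.
>    - Replace $\mathcal Z$ by $\mathcal Z\times_nC_nC_n^\dagger$.
> 4. **Return** $C_1,\dots,C_d$ and $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$.

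The selection uses conditional expectations, as in [6, 10, 15]. We accelerate it by storing partial Gram matrices, an idea used for sampling in [14]. Operation counts assume exact arithmetic and charge $O(m^3)$ for a symmetric eigendecomposition of order $m$.

**Lemma 3.1.** *Given $A\in\mathbb R^{m\times N}$, a symmetric matrix $B$ and an integer $r\ge1$, a set $S$ with $|S|\le r$ and $\operatorname{tr}(B\Pi_S)\ge\operatorname{tr}(BM)$ can be found deterministically in $O(m^2N+rm^3)$ operations.*

*Proof.* If $\operatorname{rank}A\le r$, use a pivoted QR factorization. Otherwise work in an eigenbasis of $AA^{\mathrm T}$. Put $D=\operatorname{diag}(e_{r-1}(\lambda_{-i}))$, and define a symmetric matrix $E$ by

$$
E_{il}=B_{il}\,e_{r-1}(\lambda_{-i,-l})\quad(i\ne l),\qquad
E_{ii}=B_{ii}e_{r-1}(\lambda_{-i})+\sum_{l\ne i}B_{ll}\lambda_le_{r-2}(\lambda_{-i,-l}).
$$

We claim that

$$
A_j^{\mathrm T}DA_j=\sum_{S\ni j}\det(A_S^{\mathrm T}A_S),\qquad
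A_j^{\mathrm T}EA_j=\sum_{S\ni j}\det(A_S^{\mathrm T}A_S)\operatorname{tr}(B\Pi_S). \tag{3.1}
$$

To see this, scale column $j$ by $\sqrt{1+s}$ in (2.4). The terms with $j\in S$ are multiplied by $1+s$. By the Cauchy–Binet formula, the right side becomes

$$
\sum_{|J|=|J'|=r}\det(I+\tau B)_{J,J'}\ \det\big(\operatorname{diag}(\lambda)+sA_jA_j^{\mathrm T}\big)_{J',J}.
$$

Apply $\partial_s$ and $\partial_s\partial_\tau$ at zero. The terms with $J=J'$ give $D$ and the diagonal of $E$. The terms in which $J$ and $J'$ differ by one exchange give the off-diagonal entries of $E$. All other terms vanish, and (3.1) follows.

By (3.1), $A_j^{\mathrm T}EA_j/A_j^{\mathrm T}DA_j$ is the expectation of $\operatorname{tr}(B\Pi_S)$ conditional on $j\in S$. The numerator vanishes whenever the denominator does. The sum of the numerators divided by the sum of the denominators is $\operatorname{tr}(BM)$. We may therefore choose $j$ with positive denominator and with ratio at least $\operatorname{tr}(BM)$.

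Conditional on $j\in S$, the remaining indices are a volume sample of size $r-1$ from $(I-\Pi_{\{j\}})A$. Their projector equals $\Pi_S-\Pi_{\{j\}}$. Repeating the choice $r$ times thus produces the required set.

For the cost, divide the original columns into $r$ blocks of nearly equal size. Compute their $m\times m$ Gram matrices $R_1,\dots,R_r$ once, in $O(m^2N)$ operations. At each step, let $Q$ project onto the orthogonal complement of the chosen columns.

The current Gram matrix is $Q(\sum_bR_b)Q$, and the current $D$ and $E$ cost $O(m^3)$. Indeed, the symmetric polynomials for each pair $i,l$ require $O(r)$ operations, by dividing the truncated series $\prod_h(1+\lambda_hz)$ by two linear factors. The sums of the numerators and denominators over block $b$ are $\operatorname{tr}(QEQR_b)$ and $\operatorname{tr}(QDQR_b)$.

Choose a block with positive denominator and largest ratio, and scan only that block. It contains an admissible index. Each step then costs $O(m^3+m^2N/r)$. ∎

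We next bound $\Phi(M_1,\dots,M_d)$ from below. The following lemma separates the modes multiplicatively.

**Lemma 3.2.** *Use the notation of Lemma 2.1 and put $\theta=\|\mathcal T\|_F^2$. Let $M_n\succeq0$ be any matrices with $\operatorname{range}U_n\subseteq\operatorname{range}M_n$, and put $K_n=U_n^{\mathrm T}M_n^\dagger U_n$. Then*

$$
\Phi(M_1,\dots,M_d)\ \ge\ \big\langle\mathcal H,\mathcal H\times_1K_1^{-1}\cdots\times_dK_d^{-1}\big\rangle\ \ge\ \theta\prod_{n=1}^d\frac{\theta}{\operatorname{tr}\big(T_{(n)}^{\mathrm T}M_n^\dagger T_{(n)}\big)}. \tag{3.2}
$$

*Proof.* The matrix $F=(M_n^\dagger)^{1/2}U_n$ has full column rank, and $F^{\mathrm T}F=K_n$. Hence $I\succeq FK_n^{-1}F^{\mathrm T}$. Multiplying on both sides by $M_n^{1/2}$ gives

$$
M_n\succeq U_nK_n^{-1}U_n^{\mathrm T}.
$$

Kronecker products preserve inequalities between positive semidefinite matrices, so the first inequality follows.

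For the second, rotate each basis $U_n$ so that $K_n=\operatorname{diag}(\nu_{n,1},\nu_{n,2},\dots)$. Draw a multi-index $(i_1,\dots,i_d)$ with probability $h_{i_1\dots i_d}^2/\theta$. The function $(y_1\cdots y_d)^{-1}=\exp(-\sum_n\log y_n)$ is convex on the positive orthant. By Jensen's inequality, the middle term of (3.2) satisfies

$$
\theta\,\mathbb E\prod_n\nu_{n,i_n}^{-1}\ge\theta\prod_n(\mathbb E\,\nu_{n,i_n})^{-1}.
$$

Finally,

$$
\theta\,\mathbb E\,\nu_{n,i_n}=\operatorname{tr}\big(K_nH_{(n)}H_{(n)}^{\mathrm T}\big)=\operatorname{tr}\big(T_{(n)}^{\mathrm T}M_n^\dagger T_{(n)}\big).\qquad∎
$$

It remains to bound these traces. As in [15], we flatten the spectrum by concavity. Here we must also allow an arbitrary row subspace, since the row space of $T_{(n)}$ need not be a singular subspace of $X_{(n)}$.

**Lemma 3.3.** *Let $\|A\|_F=1$, and let $V$ be an orthogonal projector of rank at most $k$ with $\|AV\|_F^2=\theta=1-\varepsilon>0$. The expected projector $M$ of a volume sample of size $r$ satisfies*

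$$
\operatorname{tr}(VA^{\mathrm T}M^\dagger AV)\le\frac{\theta}{a_{k,r}(\varepsilon)}.
$$

*Proof.* Let $\rho=\operatorname{rank}A$. If $\rho\le r$, the left side equals $\theta$ and we are done. Otherwise take an SVD $A=\sum_{i\le\rho}\sqrt{\lambda_i}\,u_iv_i^{\mathrm T}$. Put $\gamma=e_r/e_{r-1}$ and $z_i=\|Vv_i\|^2$. Then

$$
0\le z_i\le1,\qquad \sum_iz_i\le k,\qquad \sum_iz_i\lambda_i=\theta .
$$

Since $e_r(\lambda)=\lambda_ie_{r-1}(\lambda_{-i})+e_r(\lambda_{-i})$, formula (2.3) gives

$$
\operatorname{tr}(VA^{\mathrm T}M^\dagger AV)=\theta+\sum_iz_i\,\gamma(\lambda_{-i}). \tag{3.3}
$$

Pad $\lambda$ with zeros to length $k+L$, where $L\ge\rho$. Extend $z$ by entries in $[0,1]$ so that $\sum_iz_i=k$. This preserves $\sum_iz_i\lambda_i$ and does not decrease the sum in (3.3).

The vector $z$ is now a convex combination of indicator vectors of $k$-element sets. Thus there is a random $k$-element set $J$ with $\mathbb P(i\in J)=z_i$. Let the permutation $\pi$ list first $J$ and then its complement, each in uniformly random order. Then

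$$
\mathbb P(\pi(1)=i)=\frac{z_i}k,\qquad
\mathbb E\,\lambda_{\pi(j)}=\begin{cases}\theta/k,&j\le k,\\ \varepsilon/L,&j>k.\end{cases}
$$

The function $\gamma$ is symmetric, concave and homogeneous of degree one. With $x=k\varepsilon/\theta$, Jensen's inequality gives

$$
\sum_iz_i\gamma(\lambda_{-i})=k\,\mathbb E\,\gamma(\lambda_{\pi(2)},\dots,\lambda_{\pi(k+L)})
\le\theta\,\gamma\big(\underbrace{1,\dots,1}_{k-1},\underbrace{x/L,\dots,x/L}_{L}\big).
$$

By (2.6), the right side tends to $\theta c_r(x)/c_{r-1}(x)$ as $L\to\infty$. The denominator is positive even if $\varepsilon=0$, because then $k\ge\rho>r$. Substitution in (3.3) completes the proof. ∎

We can now prove the main result.

**Theorem 3.1.** *Algorithm 1 uses $O\big(\sum_n(I_n^2N_n+r_nI_n^3)\big)$ operations. For every $\mathbf k$ and every $\varepsilon\in[\varepsilon_{\mathbf k}(\mathcal X),1)$, its output satisfies*

$$
\|\mathcal X-\mathcal G\times_1C_1\cdots\times_dC_d\|_F^2\le\Big(1-(1-\varepsilon)\prod_{n=1}^da_{k_n,r_n}(\varepsilon)\Big)\|\mathcal X\|_F^2. \tag{3.4}
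$$

*The same bound holds in expectation when the $C_n$ are independent volume samples.*

*Proof.* Each Gram matrix, each $B_n$ and each mode-$n$ product costs $O(I_n^2N_n)$. Together with Lemma 3.1, this gives the operation count.

The matrix $B_n$ is symmetric and satisfies

$$
\operatorname{tr}(B_nF)=\Phi(\Pi_1,\dots,\Pi_{n-1},F,M_{n+1},\dots,M_d).
$$

The algorithm therefore ensures that

$$
\Phi(\Pi_1,\dots,\Pi_d)\ge\Phi(M_1,\dots,M_d). \tag{3.5}
$$

By multilinearity, the right side is also the expected value of $\Phi$ under independent volume sampling.

Normalize $\|\mathcal X\|_F=1$. By Lemma 2.3, the right side of (3.4) is nondecreasing in $\varepsilon$, so we may take $\varepsilon=\varepsilon_{\mathbf k}(\mathcal X)$. Lemma 2.1 gives $T_{(n)}=X_{(n)}V_n$. In particular,

$$
\operatorname{range}U_n\subseteq\operatorname{range}X_{(n)}=\operatorname{range}M_n .
$$

Lemmas 3.2 and 3.3 now yield

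$$
\Phi(M_1,\dots,M_d)\ge(1-\varepsilon)\prod_na_{k_n,r_n}(\varepsilon).
$$

Both error statements follow from the identity in (2.1). ∎

If $r_nI_n\le N_n$, the cost has the order of one dense SVD of each unfolding. This condition holds for cubical tensors with $d\ge3$ and $r_n\le I_n$.

**Corollary 3.1.** *Let $k_n\le r_n$ for all $n$, and let $\varepsilon=\varepsilon_{\mathbf k}(\mathcal X)$. The output of Algorithm 1 satisfies*

$$
\frac{\|\mathcal X-\widehat{\mathcal X}\|_F^2}{\|\mathcal X\|_F^2}\le\varepsilon+\sum_{n=1}^d\min\Big\{\frac{k_n\varepsilon}{r_n-k_n+1},\ \sqrt{\varepsilon(1-\varepsilon)}\Big\}. \tag{3.6}
$$

*It also retains the known modewise guarantee*

$$
\|\mathcal X-\widehat{\mathcal X}\|_F^2\le\sum_{n=1}^d\frac{r_n+1}{r_n-k_n+1}\sum_{j>k_n}\sigma_j^2(X_{(n)}). \tag{3.7}
$$

*Proof.* For (3.6), use $\prod_na_n\ge1-\sum_n(1-a_n)$ and Lemma 2.3. By (3.5), the error is at most the expected error of independent volume sampling. Hence (2.1) and (2.2) give (3.7). ∎

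For $k_n<I_n$, the $n$th term of (3.7) is at most $(k_n+1)(I_n-k_n)\sigma_{k_n+1}^2(X_{(n)})$. Thus (3.7) implies (1.2), with the factors $N_n$ and $4^{k_n}$ removed.

## 4 Randomization for HOID

Forming the Gram matrices is expensive when $I_n$ is much larger than $r_n$. Since Theorem 3.1 also holds for independent volume samples, we can use the down-up random walk instead.

Volume sampling is strongly Rayleigh [2], so its generating polynomial is log-concave. For such a distribution on $r$-element sets, [1, Theorem 1] states that the walk is within total variation distance $\delta$ of the distribution after $O(r\log(r/\delta))$ steps, from any starting set in the support.

> **Algorithm 2. Randomized HOID without singular vectors**
>
> **Require:** $\mathcal X$, integers $r_n\le\min\{I_n,N_n\}$, and $0<\delta<1/2$.
>
> 1. In each mode, initialize $S_n$ by $r_n$ steps of pivoted QR on $X_{(n)}$. If the residual vanishes, keep the columns found and skip step 2 for that mode.
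> 2. Independently in each mode, repeat the following $\lceil c\,r_n\log(dr_n/\delta)\rceil$ times, where $c$ is a sufficiently large absolute constant.
>    - Remove a uniformly random element of $S_n$.
>    - Add an index $j$ with probability proportional to $\|(I-\Pi_{S_n})X_{(n)}(:,j)\|^2$.
> 3. **Return** $C_n=X_{(n)}(:,S_n)$ and $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$.

**Theorem 4.1.** *Algorithm 2 uses $O\big(I_1\cdots I_d\sum_nr_n\log(dr_n/\delta)\big)$ operations. For every $\mathbf k$, with $\varepsilon=\varepsilon_{\mathbf k}(\mathcal X)$,*

$$
\mathbb E\|\mathcal X-\widehat{\mathcal X}\|_F^2\le\Big(1-(1-\varepsilon)\prod_{n=1}^da_{k_n,r_n}(\varepsilon)+\delta\Big)\|\mathcal X\|_F^2 .
$$

*Proof.* Adding a column multiplies the Gram determinant by the squared norm of its residual. Hence step 2 is the down-up walk for volume sampling. The joint law of the sets is therefore within total variation distance $\delta$ of the law of independent volume samples. The squared error lies in $[0,\|\mathcal X\|_F^2]$, so Theorem 3.1 gives the bound.

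A removal or insertion changes $\Pi_{S_n}$ by $\pm ww^{\mathrm T}$. A QR update finds the unit vector $w$ in $O(I_nr_n)$ operations. All residual norms are then updated from $w^{\mathrm T}X_{(n)}$ in $O(I_nN_n)$ operations. Initialization and the core cost $O(\sum_nr_nI_nN_n)$. ∎

## 5 Randomization for hybrid decomposition

The hybrid decomposition of Begović Kovač [3] keeps fibers in only the first $t$ modes:

$$
\widetilde{\mathcal X}=\mathcal G\times_1C_1\cdots\times_tC_t\times_{t+1}U_{t+1}\cdots\times_dU_d. \tag{5.1}
$$

Only the sampled modes contribute a factor to the bound. Moreover, the approximation can have the same multilinear rank as the benchmark, however many fibers are used.

**Theorem 5.1.** *Let $1\le t\le d$ and $\varepsilon\in[\varepsilon_{\mathbf k}(\mathcal X),1)$. Let $C_1,\dots,C_t$ be independent volume samples of sizes $r_1,\dots,r_t$. There is an approximation (5.1) of multilinear rank at most $\mathbf k$, in which each $U_n$ has at most $k_n$ orthonormal columns, such that*

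$$
\mathbb E\|\mathcal X-\widetilde{\mathcal X}\|_F^2\le\Big(1-(1-\varepsilon)\prod_{n=1}^ta_{k_n,r_n}(\varepsilon)\Big)\|\mathcal X\|_F^2 .
$$

*Proof.* As before, assume $\|\mathcal X\|_F=1$ and $\varepsilon=\varepsilon_{\mathbf k}(\mathcal X)$. Take $U_n$ and $\mathcal H$ from Lemma 2.1. For $n>t$, set $\Pi_n=M_n=I$. With $K_n$ as in Lemma 3.2, define

$$
\widetilde U_n=\Pi_nM_n^\dagger U_n,\qquad
\mathcal H'=\mathcal H\times_1K_1^{-1}\cdots\times_dK_d^{-1},\qquad
\widetilde{\mathcal X}=\mathcal H'\times_1\widetilde U_1\cdots\times_d\widetilde U_d .
$$

This tensor has the required form and rank. We have $\mathbb E\,\widetilde U_n=U_n$ and $\mathbb E\,\widetilde U_n^{\mathrm T}\widetilde U_n=K_n$. Independence then gives

$$
\mathbb E\langle\mathcal X,\widetilde{\mathcal X}\rangle=\mathbb E\|\widetilde{\mathcal X}\|_F^2=\langle\mathcal H,\mathcal H'\rangle .
$$

The expected squared error is therefore $1-\langle\mathcal H,\mathcal H'\rangle$. Apply the second inequality in (3.2). Its factors equal $1$ for $n>t$, and Lemma 3.3 bounds the others. ∎

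This construction uses a best Tucker approximation. Theorem 5.1 is thus an existence result for the core and the free factors.

## 6 Worst-case examples

We now show that other selection rules cannot improve these bounds. Define

$$
W_t(\varepsilon)=\sup_{\varepsilon_{\mathbf k}(\mathcal X)\le\varepsilon}\ \min_{C_1,\dots,C_t}\frac{\|\mathcal X-\mathcal X\times_1\Pi_1\cdots\times_t\Pi_t\|_F^2}{\|\mathcal X\|_F^2}.
$$

The supremum is over tensors of order $d$ and all sizes. The minimum is over all choices of at most $r_n$ mode-$n$ fibers. For given fibers, the projection in this definition is at least as accurate as (5.1) with any core and any free factors. In particular, $W_d$ is the worst-case error of the best HOID. Theorem 5.1 gives

$$
W_t(\varepsilon)\le1-(1-\varepsilon)\prod_{n=1}^ta_{k_n,r_n}(\varepsilon). \tag{6.1}
$$

### 6.1 The exact error curve

**Theorem 6.1.** *Fix $d$, $1\le t\le d$ and $0<\varepsilon<1$.*

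*(a) If $\mathbf k=(1,\dots,1)$, equality holds in (6.1) for all $r_1,\dots,r_t$.*

*(b) Let $d\ge3$. Suppose that $k_1,\dots,k_d\to\infty$ with bounded ratios, and that $r_n/k_n\to\alpha_n\in(0,\infty)$. Then*

$$
W_t(\varepsilon)\longrightarrow1-(1-\varepsilon)\prod_{n=1}^t\psi_{\alpha_n}(\varepsilon),
$$

*and the right side of (6.1) has the same limit.*

We replicate the entries of a small tensor and add noise with nearly orthogonal fibers. Orthogonal noise is a familiar device in lower bounds for column selection [4, 15].

**Lemma 6.1.** *Let $\mathcal Z\in\mathbb R^{k_1\times\cdots\times k_d}$ and $\kappa=k_1\cdots k_d$. Let $\eta>0$ satisfy $\eta\kappa/(\|\mathcal Z\|_F^2+\eta\kappa)<\varepsilon$, and put $f(Y)=Y(Y^{\mathrm T}Y+\eta I)^{-1}Y^{\mathrm T}$. Then*

$$
W_t(\varepsilon)\ge1-\max_{Y_1,\dots,Y_t}\frac{\langle\mathcal Z,\mathcal Z\times_1f(Y_1)\cdots\times_tf(Y_t)\rangle}{\|\mathcal Z\|_F^2+\eta\kappa},
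$$

*where $Y_n$ consists of $r_n$ mode-$n$ fibers of $\mathcal Z/\sqrt{k_n}$, with repetitions allowed.*

*Proof.* Keep the ranks fixed and let $L\to\infty$. Put $U_n=I_{k_n}\otimes\mathbf 1_L/\sqrt L$, where $I_{k_n}$ is the identity of order $k_n$, and let

$$
\mathcal X=\mathcal Z\times_1U_1\cdots\times_dU_d+\sqrt\eta\,L^{-d/2}\mathcal E,\qquad
\mathcal E\in\{\pm1\}^{k_1L\times\cdots\times k_dL}.
$$

Choose the signs so that, in every mode $n$, the normalized fibers of $\mathcal E$ have inner products $O(\sqrt{\log L/L})$ with each other and with the columns of $U_n$. Such signs exist by Hoeffding's inequality and a union bound over polynomially many pairs.

The noise term has squared norm $\eta\kappa$, and $\|\mathcal X\|_F^2\to\|\mathcal Z\|_F^2+\eta\kappa$. Hence $\varepsilon_{\mathbf k}(\mathcal X)\le\varepsilon$ for large $L$.

Adding fibers cannot increase the error, so consider selections of exactly $r_n$ distinct positions. After a common rescaling, the selected fibers form

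$$
C_n=U_nY_n+\sqrt\eta\,E_n,
$$

where $E_n$ consists of distinct normalized fibers of $\mathcal E$. Uniformly over all selections,

$$
C_n^{\mathrm T}C_n=Y_n^{\mathrm T}Y_n+\eta I+o(1),\qquad U_n^{\mathrm T}C_n=Y_n+o(1).
$$

Thus $U_n^{\mathrm T}\Pi_nU_n=f(Y_n)+o(1)$.

Every unselected normalized mode-1 fiber $e$ of $\mathcal E$ satisfies $C_1^{\mathrm T}e=o(1)$, and so $\Pi_1e=o(1)$. The selected fibers are a vanishing fraction of all mode-1 fibers. Consequently $L^{-d/2}\|\mathcal E\times_1\Pi_1\|_F\to0$, and

$$
\|\mathcal X\times_1\Pi_1\cdots\times_t\Pi_t\|_F^2=\langle\mathcal Z,\mathcal Z\times_1f(Y_1)\cdots\times_tf(Y_t)\rangle+o(1)
$$

uniformly over all selections. The lemma follows. ∎

*Proof of Theorem 6.1.* Fix $0<\varepsilon'<\varepsilon$ and put $\eta=\varepsilon'/(1-\varepsilon')$.

For (a), take the scalar $\mathcal Z=1$. Then $f(Y_n)=r_n/(r_n+\eta)=a_{1,r_n}(\varepsilon')$. Apply Lemma 6.1 and let $\varepsilon'\uparrow\varepsilon$.

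For (b), let $\mathcal Z$ have independent standard Gaussian entries. We prove two estimates that hold for all selections at once. The standard concentration and covering bounds used below can be found in [21, Chapters 2 and 5].

*Step 1: the modes decouple.* For symmetric matrices $F_n$ of spectral norm at most one, put

$$
\Delta(F_1,\dots,F_d)=\frac1\kappa\langle\mathcal Z,\mathcal Z\times_1F_1\cdots\times_dF_d\rangle-\prod_{n=1}^d\frac{\operatorname{tr}F_n}{k_n}.
$$

For a fixed tuple, $\Delta$ has the law of $\kappa^{-1}\sum_{i\le\kappa}\mu_i(g_i^2-1)$, where $|\mu_i|\le1$ and the $g_i$ are independent standard Gaussians. Hence

$$
\mathbb P(|\Delta|>\delta)\le2e^{-\kappa\delta^2/8},\qquad 0<\delta\le1 .
$$

The $n$th unit ball has a $1/(2d)$-net of size at most $(1+4d)^{k_n^2}$. By multilinearity, $\sup|\Delta|$ is at most twice the maximum over the product of these nets. Since $d\ge3$, we have $\kappa/\sum_nk_n^2\to\infty$. A union bound gives

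$$
\sup|\Delta|\to0\quad\text{in probability}. \tag{6.2}
$$

In particular, $\|\mathcal Z\|_F^2/\kappa\to1$ in probability.

*Step 2: every selection has small trace.* Fix a mode $n\le t$ and write $k=k_n$, $r=r_n$. Fix distinct fiber positions with integer multiplicities $w_j\ge1$ such that $\sum_jw_j\le r$. Then

$$
R=YY^{\mathrm T}=\sum_jw_jy_jy_j^{\mathrm T},
$$

where the $y_j$ are independent $N(0,I/k)$ vectors. Put

$$
\varphi=\frac1k\operatorname{tr}f(Y)=1-\frac\eta k\operatorname{tr}(R+\eta I)^{-1}.
$$

By eigenvalue interlacing, deleting one summand of $R$ changes $\varphi$ by at most $1/k$.

Let $q_j=y_j^{\mathrm T}(R-w_jy_jy_j^{\mathrm T}+\eta I)^{-1}y_j$ and $b=\mathbb E\varphi-1/k$. Independence and interlacing give $\mathbb Eq_j\le(1-b)/\eta$. The Sherman–Morrison formula gives

$$
k\varphi=\sum_j\frac{w_jq_j}{1+w_jq_j}\le\sum_jw_j\frac{q_j}{1+q_j}.
$$

By Jensen's inequality,

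$$
b\le\frac rk\cdot\frac{1-b}{\eta+1-b},\qquad\text{that is,}\qquad b+\frac{\eta b}{1-b}\le\frac rk .
$$

Therefore $\mathbb E\varphi\le\psi_{r/k}(\varepsilon')+1/k$.

Suppose first that all $w_j\le\sqrt k$. For a standard Gaussian matrix $G$, we can write

$$
\varphi=\frac1k\sum_ih\Big(\sigma_i\big(G\operatorname{diag}(\sqrt{w_j/k})\big)\Big),\qquad h(s)=\frac{s^2}{s^2+\eta}.
$$

We have $|h'|\le\eta^{-1/2}$, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. Thus $\varphi$ is $\eta^{-1/2}k^{-3/4}$-Lipschitz in $G$. Gaussian concentration yields

$$
\mathbb P(\varphi>\mathbb E\varphi+\delta)\le\exp(-\eta\delta^2k^{3/2}/2).
$$

There are at most $(\kappa+1)^r=\exp(O(k\log k))$ selections, so a union bound covers all those with $w_j\le\sqrt k$.

In an arbitrary selection, at most $r/\sqrt k$ multiplicities exceed $\sqrt k$. Deleting those summands changes $\varphi$ by at most $r/k^{3/2}=o(1)$. Hence, for every fixed $\delta>0$, with probability tending to one,

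$$
\max_{Y_n}\frac{\operatorname{tr}f(Y_n)}{k_n}\le\psi_{\alpha_n}(\varepsilon')+\delta\qquad\text{for all }n\le t. \tag{6.3}
$$

*Step 3: conclusion.* With probability tending to one, $\mathcal Z$ satisfies the hypothesis of Lemma 6.1. Apply (6.2) with $F_n=f(Y_n)$ for $n\le t$ and $F_n=I$ otherwise. Together with (6.3), the lemma gives

$$
\liminf W_t(\varepsilon)\ge1-(1-\varepsilon')\prod_{n=1}^t\psi_{\alpha_n}(\varepsilon').
$$

Let $\varepsilon'\uparrow\varepsilon$. Since $a_{k,r}\ge\psi_{r/k}$, both sides of (6.1) are squeezed to the stated limit. ∎

### 6.2 Finite ranks without oversampling

The next example is explicit and also covers matrices. It is a circulant tensor extension of the simplex example in [11].

**Theorem 6.2.** *Let $d\ge2$ and $r_n=k_n=k$ for all $n$. For $0<\varepsilon\le1/4$,*

$$
\tfrac1{25}\min\{1,dk\varepsilon,d\sqrt\varepsilon\}\le W_d(\varepsilon)\le2\min\{1,dk\varepsilon,d\sqrt\varepsilon\}.
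$$

*Moreover, $\lim_{\varepsilon\downarrow0}W_d(\varepsilon)/\varepsilon=1+dk$.*

*Proof.* Both upper estimates follow from (3.6). For the lower estimates, put

$$
m=\lceil k\sqrt\varepsilon\rceil,\qquad \ell=k+m,\qquad \theta=1-\varepsilon,\qquad s=\theta/k,\qquad \tau=\varepsilon/m .
$$

Then $\tau\le s$. Let $\phi_j$, $j\in\mathbb Z_\ell$, be the unit Fourier vectors. Choose $\Omega\subset\mathbb Z_\ell$ with $|\Omega|=k$ and $\Omega=-\Omega$. Set $\lambda_j=s$ on $\Omega$ and $\lambda_j=\tau$ elsewhere, and define

$$
\mathcal X=\sum_j\sqrt{\lambda_j}\,\phi_j^{\otimes d},\qquad
F=\sum_j\sqrt{\lambda_j}\,\phi_j\phi_j^*,\qquad
P=\sum_{j\in\Omega}\phi_j\phi_j^* .
$$

All three are real. We have $\|\mathcal X\|_F=1$, and truncation to $\Omega$ shows that $\varepsilon_{\mathbf k}(\mathcal X)\le\varepsilon$.

Every fiber is a multiple of a column of $F$. We may therefore assume that $\Pi_n$ projects onto $k$ distinct columns of $F$. Let $R$ consist of the coordinate vectors of the $m$ omitted columns. Then

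$$
I-\Pi_n=F^{-1}R(R^{\mathrm T}F^{-2}R)^{-1}R^{\mathrm T}F^{-1}.
$$

Put $b_n(j)=\|(I-\Pi_n)\phi_j\|^2$. Since $F^{-2}\succeq s^{-1}I$, we have $b_n(j)\le m/\ell$ for $j\in\Omega$.

The eigenvalues $h_1,\dots,h_m$ of $R^{\mathrm T}PR$ lie in $[0,1]$ and have mean $k/\ell$. By convexity,

$$
\sum_{j\in\Omega}b_n(j)=\sum_{i=1}^m\frac{\tau h_i}{\tau h_i+s(1-h_i)}\ge\frac{m\varepsilon k^2}{\varepsilon k^2+\theta m^2}, \tag{6.4}
$$

with equality when $m=1$.

The squared error of the HOID is $\Delta_1+\Delta_2$, where $\Delta_1$ is the squared error after projecting the first $d-1$ modes. Orthogonality of the $\phi_j$ in the last mode gives

$$
\Delta_1=\sum_j\lambda_j\Big(1-\prod_{n<d}(1-b_n(j))\Big),\qquad
\Delta_2=\|\mathcal X\times_1\Pi_1\cdots\times_{d-1}\Pi_{d-1}\times_d(I-\Pi_d)\|_F^2 .
$$

Suppose $m\ge2$. Then $m\le2k\sqrt\varepsilon$, so (6.4) is at least $m/5$. For $j\in\Omega$, the numbers $y_j=\sum_{n<d}b_n(j)$ lie in $[0,y]$, where $y=(d-1)m/k$, and their mean is at least $y/5$. By concavity, $1-e^{-y_j}\ge(y_j/y)(1-e^{-y})$. Hence

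$$
\Delta_1\ge s\sum_{j\in\Omega}(1-e^{-y_j})\ge\frac\theta5\big(1-e^{-(d-1)\sqrt\varepsilon}\big).
$$

Suppose $m=1$, so that $k^2\varepsilon\le1$. All $b_n(j)$ with $j\in\Omega$ then equal $b=k\varepsilon/(k^2\varepsilon+\theta)\ge k\varepsilon/2$. Hence

$$
\Delta_1\ge\theta\big(1-e^{-(d-1)k\varepsilon/2}\big).
$$

In both cases, the lower bound follows from $\theta\ge3/4$, $d-1\ge d/2$ and $1-e^{-u}\ge(1-e^{-1})\min\{1,u\}$.

Finally, fix $k,d$ and let $\varepsilon\downarrow0$, so that $m=1$. For the single index $j_0\notin\Omega$, we have $b_n(j_0)=1-kb$, because $\operatorname{tr}(I-\Pi_n)=1$. Therefore

$$
\Delta_1=1-\theta(1-b)^{d-1}-\varepsilon(kb)^{d-1}=\big(1+(d-1)k\big)\varepsilon+o(\varepsilon).
$$

Write $I-\Pi_d=ww^{\mathrm T}$. Then $\mathcal X\times_dw^{\mathrm T}=\sum_j\beta_j\phi_j^{\otimes(d-1)}$, where $|\beta_j|^2=\lambda_jb_d(j)=\varepsilon+o(\varepsilon)$ for every $j$. Since $b_n(j_0)\to1$, we also have $\Pi_n\to P$ uniformly over the selections. Thus $\Delta_2=k\varepsilon+o(\varepsilon)$, and the total error is $(1+dk)\varepsilon+o(\varepsilon)$. ∎

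### 6.3 Numerical values of the bounds

The table evaluates the two bounds on the squared relative error for $d=3$, $k_n=50$ and $r_n=r$. Entries are rounded, and values above $1$ carry no information. The last column is $1-(1-\varepsilon)\psi_{r/50}(\varepsilon)^3$. It bounds (1.4) from above and is the limiting worst case in Theorem 6.1.

| $r$ | $\varepsilon$ | Earlier bound (1.3) | New bound |
|---|---|---|---|
| 50 | 0.01 | 1.53 | 0.268 |
| 50 | 0.10 | 15.3 | 0.667 |
| 50 | 0.25 | 38.3 | 0.864 |
| 100 | 0.01 | 0.059 | 0.039 |
| 100 | 0.10 | 0.594 | 0.327 |
| 100 | 0.25 | 1.49 | 0.638 |

## 7 Conclusion

Restricting a Tucker factor to fibers of the tensor costs at most a factor $a_{k_n,r_n}(\varepsilon)$ in the retained squared norm, and these factors multiply across the modes. A deterministic algorithm attains this bound for all comparison ranks at once. For order at least three, the resulting error curve is asymptotically the exact worst case of both the HOID and the hybrid decomposition. The exact worst case at general finite ranks remains open, and we have not analyzed the algorithms in floating-point arithmetic.
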